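\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EC}{\mathcal{E}_C}
\newcommand{\EA}{\mathcal{E}_A}
\newcommand{\gs}{\mathsf{s}}
\DeclareMathOperator{\per}{per}

\title{Calibration with Privacy for Any Number of Papers and Reviewers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conference that corrects for strict and lenient reviewers may reveal, through its decisions, who reviewed what. Ding, Kamath, Wang and Shah found the Pareto frontier between the error of the conference and that of a MAP adversary for two papers and two reviewers. We remove the restriction on size. Without noise, we give the per-instance and average-case frontiers in closed form: their slopes are $1,\frac12,\frac13,\dots$, and $n$ papers can produce $n!/2$ segments. With noise, we determine the average-case frontier, which was open even for two papers. For $n$ papers with one review each and arbitrary noise, we give a polynomial-time approximation scheme that meets any privacy requirement exactly, and we show that exact optimality is \#P-hard. Finally, we compute the limiting frontier of a large conference. If miscalibration is mild, the conference can approach its best possible accuracy without improving the adversary's chance of success at all.
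\end{abstract}

\section{Introduction}

The same paper can receive a high score from one reviewer and a low score from another merely because the two use the scale differently. A conference that knows these habits can correct for them. But when scores are public, the correction is visible: accepting a paper with a low score suggests that its reviewer was a strict one.

Ding, Kamath, Wang and Shah~\cite{DKWS} formalized this conflict using an adversary who guesses the assignment by maximum a posteriori (MAP) estimation. For two papers and two reviewers, they proved that the per-instance Pareto frontier is a point or a line segment, of slope $1$ in the absence of noise. Their noisy result assumes affine miscalibration and Gaussian noise of a common variance, and does not cover average-case errors. They left open the extension to more papers and reviewers and to heterogeneous noise. This extension faces two challenges.

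{\bf Challenge \#1: Many assignments lead to the same decision.} With two assignments, a calibrated decision reveals either everything or nothing. With more, assignments can hide behind one another, and the conference must choose which of them to protect.

{\bf Challenge \#2: A strategy is too large to write down.} If $n$ papers are matched to $n$ reviewers and $k$ papers are accepted, a strategy is a table with $n!\binom nk$ entries. The adversary's success depends on the whole table.

We address both challenges, keeping the adversary of~\cite{DKWS}. Our results are the following.
\begin{itemize}
\item In the noiseless setting, we give closed forms for the per-instance and average-case frontiers and for optimal strategies. They hold for any numbers of papers, reviewers, reviews and acceptances (Theorems~\ref{thm:noiseless} and~\ref{thm:noiselessavg}).
\item For arbitrary noise, we express the average-case frontier through the per-instance ones. Both are explicit for two papers and any number of reviewers (Theorems~\ref{thm:noisy} and~\ref{thm:noisyavg}).
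\item For $n$ papers matched to $n$ reviewers, any $k$ and arbitrary noise, we give an algorithm that meets the privacy requirement exactly and comes within $\varepsilon$ of the optimal error. It takes polynomial time for each fixed $\varepsilon$, and is also polynomial in $1/\varepsilon$ if there is no noise or $k$ is fixed. Exact optimality is \#P-hard (Theorems~\ref{thm:alg} and~\ref{thm:hard}).
\item We find the limit of the optimal fraction of wrong decisions as the conference grows (Theorem~\ref{thm:large}). The first $R_0$ nats per paper of information about the assignment can be used at no cost in privacy, where $R_0$ is the value of an optimal transport problem.
\end{itemize}

\section{Related Work}

Methods for handling miscalibrated reviews include~\cite{WS,Tan,LK}, and the privacy of released review data is studied in~\cite{DSW,Jecmen}. The closest work is~\cite{DKWS}, from which we take the model and both notions of error. We know of no earlier solution of that problem beyond two papers and two reviewers.

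The success probability of a MAP adversary is known as Bayes vulnerability~\cite{Smith}. Asoodeh et al.~\cite{ADAL} study its tradeoff with utility when the mechanism sees only the useful data, whereas our conference sees the secret. They prove that their tradeoff is piecewise linear, and obtain closed forms for binary data and, for a variant, at high utility. They also note that an informative output can leave the vulnerability unchanged; see also~\cite{KM}.

For maximal leakage, Wu, Wagner and Suh~\cite{WWS} write mechanism design as a linear program with one cap per output. Similar caps appear in one-shot lossy compression~\cite{EF}. Proposition~\ref{prop:caps} is a weighted form of this known device. When the posterior on assignments is uniform, the formula in Theorem~\ref{thm:noiseless} reduces to the tradeoff of Saeidian et al.~\cite[Theorem~6]{SCOS}. Dividing a budget by equalizing marginal costs is classical~\cite{Everett}. Issa, Wagner and Kamath~\cite{IWK} relate maximal leakage to rate--distortion theory. Theorem~\ref{thm:large} uses standard rate--distortion arguments, and its new feature is the shift by $R_0$.

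Dughmi and Xu~\cite{DX} use sampling to run near-optimal signaling schemes with exponentially many states and an explicit list of actions. In our problem the outputs are also exponentially many. Our algorithm combines the permanent approximation of Jerrum, Sinclair and Vigoda~\cite{JSV}, projected gradient ascent as analyzed by Zinkevich~\cite{Zinkevich}, and the local simulation of an iterative algorithm as in Parnas and Ron~\cite{PR}. It absorbs sampling errors by mixing in a uniform output, a device familiar from differential privacy.

\section{Problem Formulation and Preliminaries}

Table~\ref{tab} collects the notation. Logarithms are natural, and $x_+=\max\{x,0\}$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\\hline
$\cD$, $T$ & All sets of $k$ papers; the set of the $k$ best papers\\
$p(A)$, $p^*$ & Posterior probability of assignment $A$; its maximum\\
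$W(d|A)$ & Probability that $T=d$, given the scores and $A$\\
$g(d|A)$ & Probability that the conference accepts $d$ under $A$\\
$V(g)$ & Success probability of the adversary\\
$e(v)$ & Least error of the conference subject to $V(g)\le v$\\\hline
\end{tabular}
\caption{Main notation. Dependence on the scores is suppressed.}\label{tab}
\end{table}

\paragraph{Papers and reviewers.} There are $n\ge2$ papers with independent standard normal qualities $\theta_1,\dots,\theta_n$. The conference accepts $k$ of them, where $1\le k<n$. A decision is a member of the family $\cD$ of $k$-subsets of the papers, and $T\in\cD$ is the set of the $k$ best papers.

\paragraph{Reviewer assignment.} The assignment $\cA$ is drawn, independently of the qualities, from a public distribution on a finite set. Only the conference sees it. Every paper gets at least one review, and the loads are otherwise arbitrary. In the \emph{matching model}, there are $n$ reviewers and $\cA$ is a uniformly random bijection from papers to reviewers. The setting of~\cite{DKWS} is the matching model with $n=2$.

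\paragraph{Miscalibration and reviewer scores.} Reviewer $j$ scores paper $i$ as $\beta_j(\theta_i)$ plus independent noise. The strictly increasing function $\beta_j$ and the noise distribution are public, and both may depend on $j$. The vector $S$ of scores is public. For an \emph{instance} $S=s$, put
\[
p(A)=\Pr(\cA=A\mid S=s),\qquad p^*=\max_Ap(A),\qquad W(d|A)=\Pr(T=d\mid \cA=A,S=s).
\]
We discard assignments with $p(A)=0$. In the matching model we assume that the score of reviewer $j$ has a density $f_j$. Then $p(A)=\prod_iw_{iA(i)}/\per(w)$, where $w_{ij}=f_j(s_i)$ and $\per$ is the permanent.

\paragraph{Conference's error.} A strategy is a public rule that accepts the set $d$ with probability $g(d|A)$, which may also depend on $s$. Its per-instance error is
\[
\EC(g)=1-\sum_{A,d}p(A)\,g(d|A)\,W(d|A).
\]
Without a privacy requirement, the least error is $e_0=1-\sum_Ap(A)\max_dW(d|A)$.

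\paragraph{Privacy.} The adversary sees the scores and the decision, and guesses a most probable assignment. Its per-instance error is $\EA(g)=1-V(g)$, where
\[
V(g)=\sum_d\max_Ap(A)g(d|A)\in[p^*,1].
\]
We call $g$ \emph{fully private} if $V(g)=p^*$, which is what the adversary achieves from the scores alone. Average-case errors are the expectations of per-instance errors over $S$.

\paragraph{Goal.} We seek the Pareto frontier of the pairs $(\EC,\EA)$, with $\EC$ small and $\EA$ large, and strategies that attain it. For $v\ge p^*$, let $e(v)$ be the least $\EC(g)$ subject to $V(g)\le v$. For $v\ge\E p^*$, let $\bar e(v)$ be the least $\E\,\EC(g)$ subject to $\E V(g)\le v$. We call $v$ the \emph{budget}.

\section{Main Results}

We first reduce strategies to a convenient form. We then treat the noiseless and noisy settings, computation, and large conferences.

\subsection{Preliminaries}

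Fix a budget $v\ge p^*$ and put $L_A=v/p(A)\ge1$. Given a distribution $q$ on $\cD$, the \emph{greedy fill} with caps $L_Aq$ visits the decisions in decreasing order of $W(d|A)$. It gives each one probability $L_Aq(d)$, or whatever probability remains if that is less. The caps sum to at least $1$, so this defines a strategy.

\begin{proposition}\label{prop:caps}
A strategy satisfies $V(g)\le v$ if and only if there is a distribution $q$ on $\cD$ such that
\begin{equation}\label{eq:caps}
g(d|A)\le L_A\,q(d)\qquad\text{for all $A$ and $d$}.
\end{equation}
For a given $q$, the greedy fill has the least error among these strategies. The function $e$ is nonincreasing, convex and piecewise linear, and $e(v)=e_0$ for $v\ge1$.
\end{proposition}

Appendix~\ref{app:caps} contains the proof. We call $q$ a \emph{reference distribution} for $g$.

\subsection{Noiseless Setting}

Without noise, the scores and the assignment determine $T$. The \emph{class} of a decision $d$ is the set of assignments under which $T=d$. List their probabilities as $p_{d,1}\ge p_{d,2}\ge\cdots$, padded with zeros, and define
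\[
v_r=\max\Big\{p^*,\ \sum_{d\in\cD}p_{d,r}\Big\},\qquad r=1,2,\dots.
\]

\subsubsection{Pareto Frontier for Per-Instance Errors}

\begin{theorem}\label{thm:noiseless}
Consider the noiseless setting with any $n$, any $k$ and any distribution of assignments.
\begin{enumerate}
\item[(1)] For every $v\ge p^*$,
\[
e(v)=\sum_{r\ge1}(v_r-v)_+.
\]
The Pareto frontier is $\{(e(v),1-v):p^*\le v\le v_1\}$, and it has slope $1/r$ where $v_{r+1}<v<v_r$.
\item[(2)] For $v\in[p^*,v_1]$, choose $r$ and $\kappa\in[0,1]$ so that the numbers $t_d=\kappa p_{d,r}+(1-\kappa)p_{d,r+1}$ sum to $v$. The greedy fill with $q=t/v$ is Pareto optimal.
\item[(3)] With $M$ possible assignments, the frontier has at most $M/2$ segments. For all $n$ and $k$, the matching model has instances with exactly $n!/2$ segments, even with $\beta_j(\theta)=\theta+b_j$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:instance}. To recover~\cite[Theorem~4.2]{DKWS}, take two assignments. If they lie in the same class, then $v_1=p^*$ and the frontier is the point $(0,1-p^*)$. Otherwise $v_1=1$ and $v_2=p^*$, which gives the segment from $(0,0)$ to $(1-p^*,1-p^*)$.

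The slopes have a simple explanation. To lower the adversary's success after decision $d$, the conference first diverts probability from the likeliest assignment in the class of $d$. When that assignment is level with the second likeliest, both must be diverted, and so on. At the $r$th stage, a unit of privacy costs $r$ units of error.

\subsubsection{Pareto Frontier for Average-Case Errors}

\begin{theorem}\label{thm:noiselessavg}
In the noiseless setting, $\bar e(v)=\sum_{r\ge1}(\E v_r-v)_+$ for every $v\ge\E p^*$. If $v=\kappa\E v_r+(1-\kappa)\E v_{r+1}$ with $\kappa\in[0,1]$, it is Pareto optimal to apply Theorem~\ref{thm:noiseless}(2) to each instance with budget $\kappa v_r+(1-\kappa)v_{r+1}$.
\end{theorem}

The proof is in Appendix~\ref{app:avg}. Thus averaging over the scores creates no new slopes.

\subsection{Noisy Setting}

With noise, a function takes the place of the sequence $(v_r)$. A \emph{profile} of an instance is a nonincreasing, right-continuous function $u:[0,\infty)\to[p^*,1]$ with limit $p^*$ such that
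\begin{equation}\label{eq:profile}
e(v)=e_0+\int_0^\infty(u(\rho)-v)_+\,d\rho\qquad\text{for all }v\ge p^*.
\end{equation}
The Pareto frontier is then $\{(e(v),1-v):p^*\le v\le u(0)\}$, since $e$ decreases strictly on this interval and is constant beyond it.

\subsubsection{Pareto Frontier for Per-Instance Errors}

For two papers, place each assignment in the class of a paper that maximizes $W(\cdot|A)$, and put $\Delta_A=|W(1|A)-W(2|A)|$. List the class of $d$ in decreasing order of $p(A)$. Starting from $0$, lay down consecutive intervals of lengths $\Delta_A$, closed on the left and open on the right. Let $u_d$ equal $p(A)$ on the interval of $A$, and zero after the last interval.

\begin{theorem}\label{thm:noisy}
Let the miscalibration functions, noise distributions and assignment distribution be arbitrary.
\begin{enumerate}
\item[(1)] Every instance has a profile: $u(\rho)$ is the least minimizer of $e(v)+\rho v$ over $v\in[p^*,1]$.
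\item[(2)] For two papers and any number of reviewers and reviews, $u=\max\{p^*,u_1+u_2\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:instance}. Part (1) is convex duality, and part (2) extends~\cite[Theorem~4.5]{DKWS}. Indeed, take two assignments. Put $\Delta=\min_A\Delta_A$ if they lie in different classes, and $\Delta=0$ otherwise. Then $u(\rho)=1$ for $\rho<\Delta$ and $u(\rho)=p^*$ afterwards. So the frontier is a segment of slope $1/\Delta$, or a point if $\Delta=0$.

\subsubsection{Pareto Frontier for Average-Case Errors}

\begin{theorem}\label{thm:noisyavg}
For any $n$, $k$ and noise, and every $v\ge\E p^*$,
\[
\bar e(v)=\E e_0+\int_0^\infty\big(\E u(\rho)-v\big)_+\,d\rho .
\]
Each point of the average-case frontier is attained by giving every instance the budget $\kappa u(\rho-)+(1-\kappa)u(\rho)$, where $\rho\in[0,\infty]$ and $\kappa\in[0,1]$ do not depend on the scores. Here $u(\rho-)$ is the left limit, with $u(0-)=u(0)$.
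\end{theorem}

The proof is in Appendix~\ref{app:avg}. In the noisy model of~\cite{DKWS}, this gives a threshold rule. Use the best fully private strategy when $\Delta<\rho$, calibrate without regard to privacy when $\Delta>\rho$, and interpolate at equality.

\subsection{Computationally Efficient Calibration}

We now work in the matching model. An instance is described by the weights $w_{ij}$ and by the posterior distribution $\nu_{ij}$ of $\theta_i$ given that reviewer $j$ produced $s_i$. We take the weights to be rational, and each $\nu_{ij}$ to be a finite list of rational values and probabilities. Ties in quality are broken by paper index. In the noiseless setting each $\nu_{ij}$ is a point mass. Algorithms may toss coins of any rational bias.

Atomless posteriors, such as Gaussians, can be put in this form. Cut the line into $O(n^4/\varepsilon)$ cells, each of mass at most $\varepsilon/n^2$ under every $\nu_{ij}$, and replace each quality by the index of its cell. Under any assignment, this changes $T$ with probability at most $\varepsilon$. It does not affect $V$.

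Since $p^*$ can be as small as $1/n!$, an additive approximation of the budget would say little. We write the budget as $v=\Lambda p^*$ and meet it exactly. The choice $\Lambda=1$ asks for full privacy.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that takes an instance of the matching model, rationals $\Lambda\ge1$ and $\varepsilon\in(0,\frac12]$, and the true assignment, and outputs a decision. The resulting strategy $g$ satisfies
\[
V(g)\le\Lambda p^*\qquad\text{and}\qquad\EC(g)\le e(\Lambda p^*)+\varepsilon .
\]
On inputs of length $N$, it takes time $\mathrm{poly}(N,1/\varepsilon)$ in the noiseless setting, for all $k$. In the noisy setting it takes time polynomial in $N$, $1/\varepsilon$ and $\min\{\binom nk,\,2^{\mathrm{poly}(1/\varepsilon)}\}$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}, where we show that Algorithm~\ref{alg} achieves this with $11\varepsilon$ in place of $\varepsilon$. Let $\mu(d)=\sum_Ap(A)W(d|A)$ be the posterior distribution of $T$. The algorithm rests on two facts. First, some nearly optimal reference distribution has a density between $\varepsilon$ and $1/\varepsilon$ with respect to $\mu$, up to normalization. Gradient ascent in $L^2(\mu)$ therefore needs a number of rounds that does not depend on $n$. Second, under assignment $A$ we may ignore all decisions outside
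\[
\cH_A=\{d:W(d|A)\ge\varepsilon\},
\]
a set of size at most $1/\varepsilon$. So one coordinate of an iterate depends on only a few coordinates of the previous one.

For a nonnegative function $x$ on $\cD$, define $\tau_A(x)$ as follows. Visit $\cH_A$ in decreasing order of $W(d|A)$, adding up $L_Ax(d)$. Let $\tau_A(x)$ be the value $W(d|A)$ at which the sum first exceeds $1$, or $0$ if it never does. Products of functions on $\cD$ are pointwise.

\begin{algorithm}[ht]
\caption{Private calibration in the matching model}\label{alg}
{\bf Input:} $w$, $\nu$, $k$, $\Lambda$, the true assignment $A$, and $\varepsilon\le\frac12$ with $1/\varepsilon$ an integer.\\
Put $K=\varepsilon^{-6}$. The functions in Steps 1--3 are defined on the support of $\mu$ and do not depend on $A$. Their values are generated only when first needed, and are then stored.
\begin{enumerate}
\item For each $d$, let $m(d)$ be an estimate in $[(1-\varepsilon)\mu(d),\mu(d)]$. For each $d$ and $t\le K$, let $B_{t,d}$ be an independent draw from the posterior of the assignment given $T=d$.
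\item Put $z_1\equiv1$. For $t=1,\dots,K$, let $\widehat Z_t$ be the mean of $z_t$ over $\varepsilon^{-4}$ fresh draws from $\mu$, and put $\chi_t=\mathbf 1\{\widehat Z_t>1\}$. With $B=B_{t,d}$, put
\[
G_t(d)=L_B\,m(d)\Big(1-\frac{\tau_B(mz_t)}{W(d|B)}\Big)_+\ \text{ if }d\in\cH_B,\qquad G_t(d)=0\ \text{ otherwise}.
\]
Let $z_{t+1}(d)$ be the point of $[\varepsilon,1/\varepsilon]$ nearest to $z_t(d)+\varepsilon^3(G_t(d)-\chi_t)$.
\item Put $z=\frac1K\sum_{t\le K}z_t$, $Z=\sum_d\mu(d)z(d)$ and $q=\mu z/Z$. Compute an estimate $\widehat Z\in[Z,Z/(1-\varepsilon)]$, and put $x=mz/\widehat Z$.
\item With probability $\varepsilon$, output a uniformly random decision. Otherwise, if $L_A\le1+\varepsilon$, output a draw from $q$. In the remaining case go to Step 5.
\item Put $h=\sum_{d\in\cH_A}x(d)$. If $L_Ah\ge1$, output a draw from the greedy fill of $\cH_A$ with caps $L_Ax$. Otherwise put $c=(1-L_Ah)/(1-h)$. Output each $d\in\cH_A$ with probability $(L_A-c)x(d)$, and with the remaining probability $c$ output a draw from $q$.
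\end{enumerate}
\end{algorithm}

Some approximation is necessary, even in the simplest case.

\begin{theorem}\label{thm:hard}
Suppose that the guarantee of Theorem~\ref{thm:alg} can be achieved in time $\mathrm{poly}(N,\log(1/\varepsilon))$ for noiseless instances with $k=1$ and $\Lambda=1$. Then every function in \#P can be computed in randomized polynomial time with bounded error. In particular, this follows if an optimal fully private strategy can be run in polynomial time.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The hardness applies to drawing a single decision; the algorithm need not report any probability.

\subsection{Large Conferences}

A large noisy conference will rarely get every decision right. We therefore now measure the fraction $|D\triangle T|/n$ of papers that are wrongly accepted or rejected, where $D$ is the accepted set.

Consider the matching model with finitely many reviewer types $j$, each with its own miscalibration function, noise distribution and score density $f_j$. The types occur in fixed rational proportions $\pi_j>0$, and $k=\alpha n$ for a fixed rational $\alpha\in(0,1)$. Let $n\to\infty$ through values for which all counts are integers.

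Let $(J,\theta,\gs)$ be the reviewer type, quality and score of a single paper. Assume that $\E|\log f_j(\gs)|<\infty$ for all $j$, as holds for affine miscalibration with Gaussian noise. Put $X=\mathbf 1\{\theta>\Phi^{-1}(1-\alpha)\}$, where $\Phi$ is the standard normal distribution function. Define
\begin{align*}
\ell(R)&=\inf\big\{\Pr(Y\ne X):\ \E Y=\alpha,\ I(J;Y\mid\gs)\le R\big\},\\
R_0&=\sup_{J'}\ \E\log f_{J'}(\gs)-\E\log f_J(\gs).
\end{align*}
Here $I$ is mutual information, and $Y\in\{0,1\}$ ranges over randomized functions of $(J,\gs)$. The supremum is over all couplings of $\gs$ with a type $J'$ of distribution $(\pi_j)$. Taking $J'=J$ shows that $R_0\ge0$.

\begin{theorem}\label{thm:large}
Fix $\lambda\ge0$ with $R_0+\lambda>0$. Among strategies with $V(g)\le e^{\lambda n}p^*$ on every instance, the least value of $\E|D\triangle T|/n$ converges to $\ell(R_0+\lambda)$.
\end{theorem}

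Every strategy has $V(g)\le2^np^*$, and $\ell$ is constant on $[\log2,\infty]$. So the limit without a privacy requirement is $\ell(\infty)$. When $R_0>0$, the limiting cost of full privacy is therefore $\ell(R_0)-\ell(\infty)$. This cost can be zero or positive.

\begin{corollary}\label{cor}
Let half of the reviewers have $\beta(\theta)=\theta+b$ and half have $\beta(\theta)=\theta-b$, with $b>0$ and Gaussian noise of variance $\sigma^2\ge0$. Put $c=b/\sqrt{1+\sigma^2}$. If $c\le1/4$, the limiting cost of full privacy is zero at every acceptance rate. If $\alpha=1/2$ and $c$ is sufficiently large, it is positive.
\end{corollary}

Both results are proved in Appendix~\ref{app:large}. For comparison, with two noiseless reviews full privacy forces the same error as the best rule that ignores the assignment.

\section{Discussion}

The one-for-one tradeoff of~\cite{DKWS} is the first segment of a frontier whose slopes form the harmonic sequence. That frontier is hard to attain exactly, but can be approached in polynomial time with no loss of privacy.

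Several limitations remain. With noise and more than two papers, we have no closed form at finite $n$. Theorem~\ref{thm:alg} assumes one review per paper and a per-instance budget, and its exponents are far from practical. We do not know whether it can be made polynomial in $1/\varepsilon$ for noisy scores and unbounded $k$. Finally, the adversary of~\cite{DKWS} must guess the entire assignment. A fully private strategy may still help someone who cares about a single paper. Corollary~\ref{cor} suggests that this difference matters in large conferences, and the frontier against such an adversary is a natural next problem.

\begin{thebibliography}{99}\small
\bibitem{DKWS} W. Ding, G. Kamath, W. Wang and N. B. Shah. Calibration with privacy in peer review. arXiv:2201.11308, 2022.
\bibitem{WS} J. Wang and N. B. Shah. Your 2 is my 1, your 3 is my 9: Handling arbitrary miscalibrations in ratings. arXiv:1806.05085, 2018.
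\bibitem{Tan} S. Tan, J. Wu, X. Bei and H. Xu. Least square calibration for peer reviews. NeurIPS, 2021.
\bibitem{LK} Y. Lu and Y. Kong. Calibrating ``cheap signals'' in peer review without a prior. NeurIPS, 2023.
\bibitem{DSW} W. Ding, N. B. Shah and W. Wang. On the privacy-utility tradeoff in peer-review data analysis. arXiv:2006.16385, 2020.
\bibitem{Jecmen} S. Jecmen, H. Zhang, R. Liu, N. B. Shah, V. Conitzer and F. Fang. Mitigating manipulation in peer review via randomized reviewer assignments. NeurIPS, 2020.
\bibitem{Smith} G. Smith. On the foundations of quantitative information flow. FoSSaCS, 2009.
\bibitem{ADAL} S. Asoodeh, M. Diaz, F. Alajaji and T. Linder. Estimation efficiency under privacy constraints. arXiv:1707.02409, 2017.
\bibitem{KM} M. H. R. Khouzani and P. Malacaria. Generalised entropies and metric-invariant optimal countermeasures for information leakage under symmetric constraints. arXiv:1811.09652, 2018.
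\bibitem{WWS} B. Wu, A. B. Wagner and G. E. Suh. A case for maximal leakage as a side channel leakage metric. arXiv:2004.08035, 2020.
\bibitem{EF} N. Elkayam and M. Feder. One shot approach to lossy source coding under average distortion constraints. arXiv:2001.03983, 2020.
\bibitem{SCOS} S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund. Optimal maximal leakage-distortion tradeoff. arXiv:2105.01033, 2021.
\bibitem{Everett} H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Operations Research} 11, 1963.
\bibitem{IWK} I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. arXiv:1807.07878, 2018.
\bibitem{DX} S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. STOC, 2016.
\bibitem{JSV} M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{Journal of the ACM} 51, 2004.
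\bibitem{Zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{PR} M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoretical Computer Science} 381, 2007.
\bibitem{JVV} M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoretical Computer Science} 43, 1986.
\bibitem{Valiant} L. Valiant. The complexity of computing the permanent. \emph{Theoretical Computer Science} 8, 1979.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Proposition~\ref{prop:caps}}\label{app:caps}

If~\eqref{eq:caps} holds, then $V(g)\le\sum_dvq(d)=v$. Conversely, if $V(g)\le v$, then $q(d)=\max_Ap(A)g(d|A)/V(g)$ satisfies~\eqref{eq:caps}. For fixed $q$, the problem separates over $A$ into fractional knapsack problems, which the greedy fill solves.

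With $t=vq$, the constraints become $p(A)g(d|A)\le t_d$ and $\sum_dt_d=v$. So $e(v)$ is the value of a linear program in which $v$ occurs only on the right-hand side. Hence $e$ is convex and piecewise linear. It is nonincreasing by definition, and the constraint $V(g)\le v$ is vacuous for $v\ge1$.\qed

\subsection{Proofs of Theorems~\ref{thm:noiseless} and~\ref{thm:noisy}}\label{app:instance}

The next lemma divides a budget. We apply it first across decisions and later across instances.

\begin{lemma}\label{lem:share}
Let $\omega$ be a finite measure. Let $u_x:[0,\infty)\to[0,1]$ be nonincreasing, right-continuous functions, measurable in $x$, and put $U(\rho)=\int u_x(\rho)\,d\omega(x)$. For $v\ge U(\infty)$, the minimum of
\[
\iint(u_x(\rho)-t_x)_+\,d\rho\,d\omega(x)\qquad\text{subject to}\qquad t_x\ge u_x(\infty),\quad\int t_x\,d\omega\le v
\]
is $\int_0^\infty(U(\rho)-v)_+\,d\rho$. For $v\le U(0)$, there are $\rho_0\in[0,\infty]$ and $\kappa\in[0,1]$ such that $t_x=\kappa u_x(\rho_0-)+(1-\kappa)u_x(\rho_0)$ has integral $v$, and every such choice is a minimizer.
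\end{lemma}

\begin{proof}
For each $\rho$ and each feasible $t$,
\begin{equation}\label{eq:jensen}
\int(u_x(\rho)-t_x)_+\,d\omega\ge(U(\rho)-v)_+ .
\end{equation}
This gives the lower bound. If $v>U(0)$, it is attained by $t_x=u_x(0)$. Otherwise take the least $\rho_0\in[0,\infty]$ with $U(\rho_0)\le v$. Then $v\le U(\rho_0-)$, so a suitable $\kappa$ exists by bounded convergence. For any $t$ of the stated form, $u_x(\rho)-t_x$ is nonnegative for all $x$ when $\rho<\rho_0$, and nonpositive for all $x$ when $\rho\ge\rho_0$. Hence~\eqref{eq:jensen} is an equality for every $\rho$.
\end{proof}

\paragraph{The closed forms.} The noiseless setting and the setting with two papers share a property. Each assignment $A$ has a best decision $d(A)$, and every other decision has the same value $W(d(A)|A)-\Delta_A$. In the noiseless setting, $\Delta_A=1$ and $e_0=0$. Define $u_d$ from these gaps as before Theorem~\ref{thm:noisy}.

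Put $t=vq$. The greedy fill outputs $d(A)$ with probability $\min\{1,t_{d(A)}/p(A)\}$, so its error is
\[
e_0+\sum_A\Delta_A\big(p(A)-t_{d(A)}\big)_+=e_0+\sum_d\int_0^\infty(u_d(\rho)-t_d)_+\,d\rho .
\]
By Proposition~\ref{prop:caps}, $e(v)$ is the minimum of this expression over $t\ge0$ with $\sum_dt_d=v$. Allowing $\sum_dt_d\le v$ does not change the minimum. Lemma~\ref{lem:share}, with counting measure, gives
\[
e(v)=e_0+\int_0^\infty\Big(\sum_du_d(\rho)-v\Big)_+d\rho .
\]
Since $v\ge p^*$, we may replace $\sum_du_d$ by $\max\{p^*,\sum_du_d\}$, which is therefore a profile. This proves Theorem~\ref{thm:noisy}(2). Without noise, $u_d=p_{d,r}$ on $[r-1,r)$, so the profile equals $v_r$ there. This proves Theorem~\ref{thm:noiseless}(1), and the minimizers in the lemma give part (2).

\paragraph{The number of segments.} A segment of slope $1/r$ requires $v_r>p^*$. Then two classes have at least $r$ members each, so $r\le M/2$.

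For sharpness, take distinct $b_j\in(0,\frac1{10n})$. Give $k-1$ papers scores in $(2,3)$, and give $n-k-1$ papers scores in $(-3,-2)$. Give the other two papers scores in $(-1,1)$ that differ by less than $\min_{j\ne j'}|b_j-b_{j'}|$. Then $T$ consists of the first group and whichever of the two middle papers has the reviewer with the smaller $b_j$. So there are two classes, each of size $n!/2$.

Here $p(A)\propto\exp(\sum_is_ib_{A(i)})$. These probabilities are distinct if $s$ avoids finitely many hyperplanes. Any two have ratio less than $e^{0.6}<2$, so any two sum to more than $p^*$. Hence $v_1>v_2>\dots>v_{n!/2}>p^*$, which proves Theorem~\ref{thm:noiseless}(3).

\paragraph{General profiles.} Let $a(v)$ be minus the right derivative of $e$. It is a nonincreasing step function that vanishes for $v\ge1$. By convexity, the least minimizer $u(\rho)$ of $e(v)+\rho v$ satisfies, for $v\ge p^*$,
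\begin{equation}\label{eq:inverse}
u(\rho)>v\iff\rho<a(v).
\end{equation}
So $u$ is nonincreasing and right-continuous, with limit $p^*$. By Fubini's theorem,
\[
e(v)-e_0=\int_v^\infty a(y)\,dy=\int_0^\infty(u(\rho)-v)_+\,d\rho .
\]
This proves Theorem~\ref{thm:noisy}(1). Differentiating~\eqref{eq:profile} shows that every profile satisfies~\eqref{eq:inverse}, so the profile is unique.\qed

\subsection{Proofs of Theorems~\ref{thm:noiselessavg} and~\ref{thm:noisyavg}}\label{app:avg}

Write $e_s$, $u_s$ and $p_s^*$ to show the dependence on the scores. Strategies can be chosen separately on each instance. So $\bar e(v)$ is the minimum of $\E e_S(t_S)$ over budgets $t_s\ge p^*_s$ with $\E t_S\le v$. All choices can be made measurably: take the first optimal basic solution of the linear program in Appendix~\ref{app:caps}, and obtain $u_s$ from~\eqref{eq:inverse}.

Substitute~\eqref{eq:profile}, and apply Lemma~\ref{lem:share} with $\omega$ the distribution of $S$. Its constraints are the required ones because $u_s(\infty)=p_s^*$. This proves Theorem~\ref{thm:noisyavg}. Theorem~\ref{thm:noiselessavg} is the case in which $u=v_r$ on $[r-1,r)$.\qed

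\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Put $\delta=\varepsilon^22^{-n-3}$ and $\mathrm{OPT}=1-e(\Lambda p^*)$. We use the following result of~\cite{JSV}; see~\cite{JVV} for the passage between counting and sampling. The permanent of a nonnegative rational matrix can be estimated within a factor $1\pm\eta$, with failure probability $\gamma$, in time polynomial in the input length, $1/\eta$ and $\log(1/\gamma)$. If it is positive, a permutation can be drawn with probability proportional to the product of its entries, up to total variation distance $\gamma$, in time polynomial in the input length and $\log(1/\gamma)$. We may assume that the estimate is then positive and that the sampler always returns a permutation of positive weight.

\paragraph{Subroutines.} The number $L_A=\Lambda p^*/p(A)$ is computed exactly from a matching of maximum product, since the permanent cancels.

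Define the \emph{pivot} to be the paper ranked $k$th together with its quality. There are polynomially many possible pivots. Given $A$, the qualities are independent with distributions $\nu_{iA(i)}$. We can therefore compute the probability, given $A$, that $T$ agrees with prescribed decisions on papers $1,\dots,i$. Indeed, sum over pivots, and for each one use dynamic programming on the number of papers ranked above it. Now extend these prescriptions one paper at a time, discarding those of probability less than $\varepsilon$. At most $1/\varepsilon$ survive at each stage. This lists $\cH_A$, with the exact values $W(d|A)$, in polynomial time.

The event that $T=d$ with a given pivot has the form $\{\theta_i\in E_i\text{ for all }i\}$. Its posterior probability is the permanent of the matrix $(w_{ij}\nu_{ij}(E_i))$ divided by $\per(w)$. Summing over pivots gives an estimate of $\mu(d)$ with small relative error, which we scale down to obtain $m(d)$. We use failure probability $\delta2^{-n}$ for each $d$. Then the whole table $m$ is accurate except with probability $\delta$.

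To draw $B_{t,d}$, choose a pivot in proportion to its estimated permanent, and then draw a permutation from its matrix. This achieves total variation error $\eta$ in time $\mathrm{poly}(N,1/\eta)$. To draw from $\mu$, draw an assignment from $p$ and then draw the qualities.

Since $\varepsilon\le z\le1/\varepsilon$, Hoeffding's inequality gives $\widehat Z$, with failure probability $\delta$, from $\mathrm{poly}(n,1/\varepsilon)$ values of $z$. To draw from $q$, draw $d$ from $\mu$ and keep it with probability $\varepsilon z(d)\ge\varepsilon^2$, repeating if necessary. With $\mathrm{poly}(n,1/\varepsilon)$ trials, the total variation error is at most $\delta$. These last two guarantees hold for every possible $z$.

\paragraph{Running time.} Compute and store $\chi_1,\chi_2,\dots$ in order. Given $\chi_t$, the value $z_{t+1}(d)$ depends on $z_t$ only at $d$ if $d\notin\cH_{B_{t,d}}$, and only on $\cH_{B_{t,d}}$ otherwise. This is at most $b$ values, where $b=1/\varepsilon$ in general and $b=1$ without noise. So one evaluation involves at most $\min\{\binom nk,b^K\}$ decisions in each round. The algorithm therefore uses at most
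\[
Q=\mathrm{poly}(n,1/\varepsilon)\cdot\min\Big\{\binom nk,\,b^K\Big\}
\]
estimates and draws in Steps 1 and 2. We make each of these draws with total variation error $\varepsilon/Q$. Each $z_t(d)$ is a sum of at most $K+1$ rationals of polynomial length, so the arithmetic is also polynomial. This gives the stated times.

Generating independent entries on demand has the same effect as generating them all in advance. In the analysis we may thus regard $m$ and $z$ as complete random tables whose distribution does not depend on $A$.

\paragraph{Privacy.} Let $g_0(\cdot|A)$ be the output distribution if Step 4 is skipped. Let $q_0$ be the output distribution of the sampler for $q$. Both are averaged over all the randomness. Then $q_0$ does not depend on $A$, and $\E q(d)\le q_0(d)+\delta$.

Suppose that $m$ and $\widehat Z$ are accurate, so that $x\le q$, and that $q$ is sampled exactly. In the first case of Step 5, decision $d$ has probability at most $L_Ax(d)\le L_Aq(d)$. In the second case, $0<c\le1$ and $(L_A-c)h+c=1$, so the step is well defined. Decision $d$ then has probability
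\begin{equation}\label{eq:mix}
cq(d)+(L_A-c)\,x(d)\,\mathbf 1\{d\in\cH_A\}\le L_Aq(d).
\end{equation}
Accounting for the three errors of size $\delta$, we get
\begin{equation}\label{eq:almost}
g_0(d|A)\le L_A\E q(d)+3\delta\le L_A\big(q_0(d)+4\delta\big).
\end{equation}

Put $q_1=(1-\varepsilon)q_0+\varepsilon/|\cD|$. If $L_A\le1+\varepsilon$, then $g(\cdot|A)=q_1\le L_Aq_1$. Otherwise $g(\cdot|A)=(1-\varepsilon)g_0(\cdot|A)+\varepsilon/|\cD|$. In this case $L_A-1\ge\varepsilon L_A/2$, so $4\delta L_A\le(L_A-1)\varepsilon/|\cD|$. Then~\eqref{eq:almost} again gives $g(\cdot|A)\le L_Aq_1$. By Proposition~\ref{prop:caps}, $V(g)\le\Lambda p^*$.

We also record that
\begin{equation}\label{eq:dominate}
g(d|A)\ge(1-2\varepsilon)\,g_0(d|A).
\end{equation}
This is immediate if $L_A>1+\varepsilon$. Otherwise it follows from $q_1\ge(1-\varepsilon)(q_0+4\delta)$ and~\eqref{eq:almost}.

\paragraph{Error of the conference.} For now, assume that the draws in Steps 1 and 2 are exact, and condition on an accurate table $m$. For $x\ge0$, define
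\[
F_A(x)=\max\Big\{\sum_{d\in\cH_A}W(d|A)y_d:\ 0\le y_d\le L_Ax(d),\ \sum_dy_d\le1\Big\},\qquad F(x)=\sum_Ap(A)F_A(x).
\]
The function $F$ is concave and nondecreasing, with $F(0)=0$ and $F\le1$. Use the inner product and norm of $L^2(\mu)$, and define the concave function
\[
\Psi(z)=F(mz)-\big(\langle z,1\rangle-1\big)_+ .
\]

\emph{A comparison point.} Let $g^*$ be an optimal strategy, with reference distribution $q^*$. Put
\[
z^*=\varepsilon+(1-\varepsilon)\min\{q^*/\mu,\,1/\varepsilon\}.
\]
Then $\varepsilon\le z^*\le1/\varepsilon$ and $\langle z^*,1\rangle\le1$. The set $C=\{d:q^*(d)>\mu(d)/\varepsilon\}$ has $\mu(C)\le\varepsilon$, and outside it $mz^*\ge(1-\varepsilon)^2q^*$. So $y_d=(1-\varepsilon)^2g^*(d|A)$ on $\cH_A\setminus C$, with $y_d=0$ elsewhere, is feasible for $F_A(mz^*)$. Decisions in $C$ contribute at most $\mu(C)$ to the success probability of $g^*$. Decisions outside $\cH_A$ contribute at most $\varepsilon$. Therefore
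\begin{equation}\label{eq:comp}
\Psi(z^*)\ge\mathrm{OPT}-4\varepsilon .
\end{equation}

\emph{The gradients.} Put $\tau=\tau_A(x)$. Since $W\le\tau+(W-\tau)_+$, every $x'\ge0$ satisfies
\[
F_A(x')\le\tau+L_A\sum_{d\in\cH_A}x'(d)\big(W(d|A)-\tau\big)_+ .
\]
Equality holds at $x'=x$. Indeed, the greedy solution meets its cap where $W>\tau$, vanishes where $W<\tau$, and has total mass $1$ if $\tau>0$. Now $B_{t,d}$ is independent of $z_t$ and equals $A$ with probability $p(A)W(d|A)/\mu(d)$. Taking $x=mz_t$ and $x'=mz^*$, and averaging over $A$, gives
\begin{equation}\label{eq:grad}
F(mz^*)-F(mz_t)\le\E\big[\langle G_t,z^*-z_t\rangle\mid z_t\big].
\end{equation}
If $G_t(d)>0$, then $W(d|B)>\tau_B(mz_t)$, which forces $L_Bm(d)z_t(d)\le1$. Hence $0\le G_t\le1/\varepsilon$.

For the penalty, put $Z_t=\langle z_t,1\rangle$. Checking the two values of $\chi_t$ gives
\begin{equation}\label{eq:pen}
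(Z_t-1)_+\le\chi_t(Z_t-1)+|\widehat Z_t-Z_t|\le\langle-\chi_t,z^*-z_t\rangle+|\widehat Z_t-Z_t| .
\end{equation}
Given $z_t$, the estimate $\widehat Z_t$ is unbiased with variance at most $\varepsilon^2$. So $\E|\widehat Z_t-Z_t|\le\varepsilon$.

\emph{Convergence.} Projection onto $[\varepsilon,1/\varepsilon]$ does not increase the distance to $z^*$, and $|G_t-\chi_t|\le1/\varepsilon$. Thus
\[
\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-2\varepsilon^3\langle G_t-\chi_t,z^*-z_t\rangle+\varepsilon^4 .
\]
Summing over $t\le K=\varepsilon^{-6}$, and using $\|z_1-z^*\|\le1/\varepsilon$, gives $\frac1K\sum_t\langle G_t-\chi_t,z^*-z_t\rangle\le\varepsilon$. By~\eqref{eq:comp}--\eqref{eq:pen} and concavity,
\[
\E\Psi(z)\ge\Psi(z^*)-2\varepsilon\ge\mathrm{OPT}-6\varepsilon .
\]

\emph{The output.} We have $F(mz/Z)\ge\Psi(z)$. For $Z\le1$ this is monotonicity, and for $Z>1$ it follows from $F(mz/Z)\ge F(mz)/Z\ge F(mz)-(Z-1)$. If $\widehat Z$ is accurate, the function $x$ of Step 3 therefore satisfies $F(x)\ge(1-\varepsilon)F(mz/Z)\ge\Psi(z)-\varepsilon$.

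With an exact draw from $q$, Step 5 outputs $T$ with probability at least $F_A(x)$. In its first case it uses the maximizer. In its second case, the left side of~\eqref{eq:mix} is at least $L_Ax(d)$ on $\cH_A$.

Finally, inaccurate estimates and the inexact draw from $q$ cost at most $3\delta$. Coupling the at most $Q$ draws of Steps 1 and 2 with exact draws costs at most $\varepsilon$. Passing from $g_0$ to $g$ costs at most $2\varepsilon$, by~\eqref{eq:dominate}. Hence $1-\EC(g)\ge\mathrm{OPT}-10\varepsilon-3\delta\ge\mathrm{OPT}-11\varepsilon$. Running the algorithm with $1/\lceil11/\varepsilon\rceil$ in place of $\varepsilon$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Counting the perfect matchings of a bipartite graph is \#P-complete~\cite{Valiant}. Call the two sides papers and reviewers. Find a perfect matching, if one exists, and consider its edge at paper $1$. Let $N_1\ge1$ perfect matchings contain this edge, and let $N_0$ avoid it. It suffices to compute $N_0/N_1$, because $N_1$ is the count for a smaller graph. By binary search, it suffices to decide which of $aN_1$ and $bN_0$ is larger whenever they differ, for positive integers $a,b$ written in binary.

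\paragraph{Multiplying edges.} An edge $(1,j)$ can be given multiplicity $a$ as follows. Take an acyclic digraph of size $O(\log 2a)$ with exactly $a$ paths from its source to its sink, built by repeated doubling and adding one. Identify the source with paper $1$ and the sink with reviewer $j$. Replace each inner vertex by a paper and a reviewer joined by an edge. Replace each arc $x\to y$ by an edge from paper $x$ to reviewer $y$. By acyclicity, a perfect matching uses either no arcs of the gadget or exactly the arcs of one path from source to sink.

Give the chosen edge multiplicity $a$, and the other edges at paper $1$ multiplicity $b$. Add a paper $0$ and a reviewer $0$, joined only to each other, and number all papers $0,\dots,n-1$. Let $P$ be the set of neighbors of paper $1$ in the gadget of the chosen edge. The new graph has $aN_1$ perfect matchings that match paper $1$ into $P$, and $bN_0$ others.

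\paragraph{The instance.} Put $w_{ij}=1$ on edges and $w_{ij}=1/4$ elsewhere. Take scores $s_i=-i$. Prescribe the qualities $\theta_{ij}=\beta_j^{-1}(s_i)$ by $\theta_{ij}=-i$ for $i\ge2$, and
\[
(\theta_{0j},\theta_{1j})=(6,5)\text{ for }j\in P,\qquad(4,3)\text{ for }j=0,\qquad(2,1)\text{ otherwise}.
\]
These data come from an instance of the model. Indeed, $f_j(s)=\varphi(\beta_j^{-1}(s))\,(\beta_j^{-1})'(s)$, where $\varphi=\Phi'$. A smooth increasing bijection can take any prescribed increasing values and positive derivatives at finitely many points.

Under every assignment, the best paper is $0$ or $1$. The weight $w(A)=\prod_iw_{iA(i)}$ equals $1$ on perfect matchings of the graph and is at most $1/4$ otherwise. The class of paper $1$ contains $aN_1$ assignments of weight $1$, and the class of paper $0$ contains $bN_0$.

\paragraph{Reading off the answer.} Run the assumed algorithm with $\Lambda=1$ and $\varepsilon=1/(12\,n!)$. Let $q$ be a reference distribution for its strategy. Here $L_A=1/w(A)$, so on a perfect matching of the graph the output has distribution exactly $q$. The conference succeeds with probability at most $\Gamma(q)/\per(w)$, where
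\[
\Gamma(q)=\sum_A\min\{w(A),q(d(A))\}
\]
and $d(A)$ is the best paper under $A$. For every distribution $q'$, the greedy fill attains $\Gamma(q')/\per(w)$. Since $\per(w)\le n!$, it follows that $\Gamma(q')\le\Gamma(q)+1/12$.

Suppose that $aN_1>bN_0$. Form $q'$ by leaving mass $\min\{q(0),1/4\}$ on paper $0$ and moving all other mass to paper $1$. No term with $w(A)\le1/4$ decreases. The terms with $w(A)=1$ increase in total by at least the mass moved, which is at least $3/4-q(1)$. Hence $q(1)\ge2/3$. In the same way, $aN_1<bN_0$ implies $q(0)\ge2/3$. Repeated runs on one perfect matching therefore decide the comparison with exponentially small error.\qed

\subsection{Proofs of Theorem~\ref{thm:large} and Corollary~\ref{cor}}\label{app:large}

Conditional mutual information is convex in the rule that generates $Y$. So $\ell$ is convex, and hence continuous on $(0,\infty)$. Let $J_i$ and $X_i$ be the values of $J$ and $X$ for paper $i$. The sets $T$ and $\{i:X_i=1\}$ are nested, so their symmetric difference has expected size $\E|\sum_iX_i-k|\le\sqrt n$. We may therefore measure errors against $(X_i)$. Also,
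\begin{equation}\label{eq:gap}
\log\frac{p^*}{p(\cA)}=\max_{(j_i)}\sum_i\log f_{j_i}(s_i)-\sum_i\log f_{J_i}(s_i),
\end{equation}
where the maximum is over type vectors in which each $j$ occurs $n\pi_j$ times.

\paragraph{Lower bound.} Let $U$ be an independent, uniformly random paper. If $(j_i^*)$ attains the maximum in~\eqref{eq:gap}, then $(s_U,j_U^*)$ is one of the couplings that define $R_0$. Hence~\eqref{eq:gap} has expectation at most $nR_0$.

Take a feasible strategy, with reference distribution $q_s$ on instance $s$. Nonnegativity of relative entropy and~\eqref{eq:caps} give
\[
I(\cA;D\mid S)\le\E\log\frac{g(D|\cA)}{q_S(D)}\le\E\log L_{\cA}\le n(R_0+\lambda).
\]
The vector $\mathbf J=(J_i)$ is uniform on the admissible type vectors, so its entropy is $nH(J)-O(\log n)$. Given $\mathbf J$, the scores are independent, and $s_i$ depends only on $J_i$. So $I(\mathbf J;S)\le nI(J;\gs)$, and thus
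\[
H(\mathbf J\mid S)\ge nH(J\mid\gs)-O(\log n).
\]
With $Y_i=\mathbf 1\{i\in D\}$, we also have
\[
H(\mathbf J\mid S,D)\le\sum_iH(J_i\mid s_i,Y_i)\le nH(J_U\mid s_U,Y_U).
\]
Since $\mathbf J$ is a function of $\cA$, these three bounds give $I(J_U;Y_U\mid s_U)\le R_0+\lambda+o(1)$.

The triple $(J_U,\theta_U,s_U)$ has the distribution of $(J,\theta,\gs)$, and $\E Y_U=\alpha$. Given $(\cA,S,D,U)$, the distribution of $\theta_U$ depends only on $(J_U,s_U)$. So $Y_U$ is a rule of the kind allowed in the definition of $\ell$. Therefore $\Pr(Y_U\ne X_U)\ge\ell(R_0+\lambda+o(1))$, and continuity gives the lower bound.

\paragraph{Upper bound.} We first show that, for each $\gamma>0$, the quantity~\eqref{eq:gap} exceeds $n(R_0-\gamma)$ with probability tending to $1$. Choose a coupling $(\gs,J')$ within $\gamma/2$ of the supremum. Draw each $J_i'$ independently from its conditional distribution given $s_i$. Given $\cA$, the papers are independent, and are identically distributed within each type. By the law of large numbers,
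\[
\frac1n\sum_i\big(\log f_{J_i'}(s_i)-\log f_{J_i}(s_i)\big)
\]
converges in probability to a limit of at least $R_0-\gamma/2$.

With probability tending to $1$, changing at most $n^{2/3}$ labels makes $(J_i')$ admissible. Put $M_i=\max_j|\log f_j(s_i)|$. For any $a>0$, these changes alter the displayed average by at most $2an^{-1/3}+\frac2n\sum_iM_i\mathbf 1\{M_i>a\}$. With $a=n^{1/6}$, this tends to zero in mean because $M_i$ is integrable. The claim follows.

Now fix $0\le R<R_0+\lambda$ and a rule $P(y|j,s)$ that is feasible for $\ell(R)$. For $y\in\{0,1\}^n$, put
\[
g'(y|A)=\prod_iP(y_i|J_i,s_i),\qquad q'(y)=\prod_i\Pr(Y=y_i\mid\gs=s_i).
\]
If $y$ is drawn from $g'(\cdot|\cA)$, then $\frac1n\log(g'(y|\cA)/q'(y))$ converges in probability to $I(J;Y\mid\gs)\le R$. By the claim, $g'(y|\cA)\le L_{\cA}q'(y)$ with probability tending to $1$.

Replace $g'$ by $\min\{g',L_Aq'\}$, and redistribute the missing mass without exceeding the caps $L_Aq'$. This is possible on every instance because $L_A\ge1$, and the expected mass moved is $o(1)$. Then map $y$, by a fixed rule, to a nearest vector with exactly $k$ ones. This changes $o(n)$ coordinates in expectation, since $\E Y=\alpha$.

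The resulting strategy satisfies~\eqref{eq:caps}, with the image of $q'$ as its reference distribution. Its expected fraction of wrong decisions is $\Pr(Y\ne X)+o(1)$. Taking the infimum over rules and letting $R\uparrow R_0+\lambda$ proves Theorem~\ref{thm:large}.\qed

\paragraph{Proof of Corollary~\ref{cor}.} After rescaling, $\gs=\xi+cJ$, where $\xi$ is standard normal and $J$ is an independent uniform sign. Put $t=\Phi^{-1}(1-\alpha)$, $Y^*=\mathbf 1\{\xi>t\}$ and $H^*=H(Y^*\mid\gs)=I(J;Y^*\mid\gs)$. We claim that $\ell(R)=\ell(\infty)$ if and only if $R\ge H^*$.

The probability $\eta=\Pr(X=1\mid J,\gs)$ is a function of $\xi$. There is a constant $\eta_0$ such that $\eta>\eta_0$ for $\xi>t$ and $\eta<\eta_0$ for $\xi<t$. Every rule with $\E Y=\alpha$ satisfies
\[
\Pr(Y\ne X)-\Pr(Y^*\ne X)=2\,\E\big[|\eta-\eta_0|\,\mathbf 1\{Y\ne Y^*\}\big].
\]
So $Y^*$ attains $\ell(\infty)$, which proves the ``if'' direction. Moreover, any sequence of rules whose errors tend to $\ell(\infty)$ has $\Pr(Y\ne Y^*)\to0$. With $h_2$ the binary entropy, Fano's inequality gives
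\[
I(J;Y\mid\gs)\ge I(Y^*;Y\mid\gs)\ge H^*-h_2\big(\Pr(Y\ne Y^*)\big).
\]
This proves the other direction.

It remains to compare $R_0$ with $H^*$. Up to terms that do not depend on $j$, we have $\log f_j(s)=cjs$. So $J'=\operatorname{sign}(\gs)$ is an optimal coupling, and
\[
R_0=c\,(\E|\gs|-c)=2c\big(\varphi(c)-c\,\Phi(-c)\big)>0 .
\]
The score determines $Y^*$ when $|\gs-t|>c$. When $|\gs-t|<c$, the value of $Y^*$ identifies $J$. The score has density $f(s)=\varphi(c)e^{-s^2/2}\cosh(cs)\le\varphi(0)$. Hence
\[
H^*=\int_{t-c}^{t+c}f(s)\,h_2\Big(\frac1{1+e^{-2cs}}\Big)ds\le2c\,\varphi(0)\log2 .
\]
The function $\varphi(c)-c\,\Phi(-c)$ is decreasing and exceeds $0.286$ at $c=1/4$, while $\varphi(0)\log2<0.277$. So $R_0>H^*$ for $c\le1/4$.

For $\alpha=1/2$ we have $t=0$. Substitute $x=cs$ and let $c\to\infty$. By monotone convergence,
\[
\frac{cH^*}{\varphi(c)}\longrightarrow\int_{-\infty}^\infty\cosh(x)\,h_2\Big(\frac1{1+e^{-2x}}\Big)dx=\int_{-\infty}^\infty e^x\log(1+e^{-2x})\,dx=\int_0^\infty\log(1+y^{-2})\,dy=\pi .
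\]
On the other hand, the bound $\Phi(-c)\ge\varphi(c)(c^{-1}-c^{-3})$ gives $cR_0/\varphi(c)\le2$. Hence $R_0<H^*$ for all sufficiently large $c$.\qed

\end{document}
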